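\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\itm#1{{\rm(\textit{\romannumeral#1})}}
\newcommand{\Mod}{\mathrm{Mod}^*}
\newcommand{\step}{\mathrel{\sqsupset^*}}
\newcommand{\steps}{\mathrel{\sqsupset^*_\infty}}
\newcommand{\du}{{\downarrow\uparrow}}
\newcommand{\gr}[2]{{}^{#1\!}/#2}

\begin{document}

\title{A short proof of the theorem on graded attribute implications
  with witnessed non-redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vychodil proved that, over a finite residuated lattice with an idempotent
  truth-stressing hedge, reducing a non-redundant set of graded attribute
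  implications with saturated consequents until it is irreducible gives an
  equivalent set whose non-redundancy is witnessed by its antecedents, and that
  minimality is preserved. We give a short self-contained proof. Its only
  calculation with truth degrees is a single line which proves a standard
  two-valued test of entailment. The rest uses inclusions and monotonicity.
  Saturation is not needed, and finiteness of the lattice serves only to make
  the reduction terminate. The same argument shows that, for a finite set of
  implications over any complete residuated lattice, the reduction can be
  replaced by one pass through the set. Consequently, each formal context which
  has a finite base has a system of pseudo-intents determining a minimal base.
\end{abstract}

\section{Introduction}
In this paper, we simplify the proof of the main theorem of
Vychodil~\cite{Vy:Comp}. The theorem concerns graded attribute implications,
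which are if-then rules between attributes that may be present to degrees. The
degrees form a residuated lattice, and the meaning of the rules depends on a
unary operation called a hedge, see~\cite{BeVy}. In ordinary formal concept
analysis~\cite{GaWi}, the pseudo-intents of Guigues and Duquenne~\cite{GuDu}
give a smallest set of rules from which all rules true in a data table follow.
Their graded counterparts are systems of pseudo-intents~\cite{BeChVy,BeVy}.
These are defined by a self-referential condition, and their existence has to
be proved.

Vychodil~\cite{Vy:Sets} showed that such systems correspond to non-redundant
bases with saturated consequents in which the antecedent of each rule satisfies
all the other rules. He called this last property witnessed non-redundancy, and
constructed such bases for the hedge known as globalization. A short proof of
the existence of pseudo-intents for finite lattices with globalization is also
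given by Konecny~\cite[Appendix~A]{Ko}. Finite lattices with arbitrary hedges
were settled in~\cite{Vy:Comp} by a reduction which repeatedly enlarges the
antecedent of one rule using another rule. The proof goes through four lemmas.
They include a calculation with degrees of inclusion, for which a syntactic
alternative is indicated in~\cite[Remark~4]{Vy:Comp}, and a case analysis
showing that a step preserves non-redundancy. We know of no other proof for
arbitrary hedges.

Our proof rests on two observations. First, a model of the unchanged rules
contains the old antecedent if and only if it contains the new one. This is
immediate from monotonicity, and it suffices for equivalence, because
entailment in degree $1$ depends only on which models contain the two sides of
a rule. That test of entailment is due to Belohlavek and Vychodil~\cite{BeVy},
and we prove it in full. Second, every rule is only ever weakened, so any
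redundancy in the result pulls back to a redundancy in the input. The argument
also justifies, for all hedges, the procedure which closes each antecedent in
turn under the other rules. For ordinary implications, this idea goes back to
Day~\cite{Day}; see Duquenne~\cite{Du} for variants which work in place.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem}
states the results. Section~\ref{sec:proof} contains the proofs, a comparison
with the original proof, and two examples. Section~\ref{sec:concl} concludes
the paper.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\mathbf{L}=\langle L,\wedge,\vee,\otimes,\rightarrow,0,1\rangle$
is a complete residuated lattice. That is, $L$ is a complete lattice with bounds
$0$ and $1$, $\langle L,\otimes,1\rangle$ is a commutative monoid, and
$a\otimes b\leq c$ iff $a\leq b\rightarrow c$. We assume that $L$ is finite only
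where we say so. We fix an idempotent truth-stressing hedge, which is a map
${}^*\colon L\to L$ satisfying
\begin{gather}
  1^*=1,\qquad a^*\leq a,\qquad a^{**}=a^*, \label{eqn:hedge}\\
  (a\rightarrow b)^*\leq a^*\rightarrow b^* \label{eqn:K}
\end{gather}
for all $a,b\in L$. The hedge is isotone, since $a\leq b$ gives
$1=(a\rightarrow b)^*\leq a^*\rightarrow b^*$.

Let $Y$ be a finite non-empty set of attributes. The elements of $L^Y$ are
called $\mathbf{L}$-sets. The relation $\subseteq$, unions, intersections, and
the $\mathbf{L}$-sets $c\otimes M$ and $c\rightarrow M$ for $c\in L$ are defined
componentwise. We say that $M$ \emph{contains} $A$ if $A\subseteq M$. The degree
of inclusion
\[
  S(A,M)=\textstyle\bigwedge_{y\in Y}\bigl(A(y)\rightarrow M(y)\bigr)
\]
is antitone in $A$ and isotone in $M$, and it equals $1$ iff $A\subseteq M$.
We have
\begin{gather}
  S(A,c\rightarrow M)=c\rightarrow S(A,M), \label{eqn:shift}\\
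  c\leq S(A,M)\quad\text{iff}\quad A\subseteq c\rightarrow M
  \quad\text{iff}\quad c\otimes A\subseteq M. \label{eqn:adj}
\end{gather}
Here \eqref{eqn:shift} holds because
$a\rightarrow(c\rightarrow b)=c\rightarrow(a\rightarrow b)$ and $\rightarrow$
preserves infima in its second argument, and \eqref{eqn:adj} is adjointness.

A graded attribute implication, or \emph{formula}, is an expression
$A\Rightarrow B$ with antecedent $A\in L^Y$ and consequent $B\in L^Y$. Its truth
degree in $M\in L^Y$ is
$\|A\Rightarrow B\|^*_M=S(A,M)^*\rightarrow S(B,M)$. We say that $M$
\emph{satisfies} the formula if this degree is $1$. Thus, by~\eqref{eqn:adj},
\begin{align}
  M\text{ satisfies }A\Rightarrow B
  \quad\text{iff}\quad S(A,M)^*\leq S(B,M)
  \quad\text{iff}\quad S(A,M)^*\otimes B\subseteq M.
  \label{eqn:sat}
\end{align}
If $M$ satisfies $A\Rightarrow B$, then \eqref{eqn:sat} has two immediate
consequences. If $M$ contains $A$, then it contains $B$. Also, $M$ satisfies
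$A'\Rightarrow B$ for each $A'\supseteq A$; we refer to this as
\emph{weakening}.

A \emph{theory} is a set $\Gamma$ of formulas. Its \emph{models} are the
$\mathbf{L}$-sets which satisfy all its formulas, and they form the set
$\Mod(\Gamma)$. The degree to which $\Gamma$ entails a formula $\varphi$ is
$\|\varphi\|^*_\Gamma=\bigwedge_{M\in\Mod(\Gamma)}\|\varphi\|^*_M$. Theories are
\emph{equivalent}, written $\Gamma\equiv\Sigma$, if they entail every formula to
the same degree. Since a theory entails its own formulas to degree $1$, this
just means $\Mod(\Gamma)=\Mod(\Sigma)$. A theory is \emph{non-redundant} if it
is equivalent to none of its proper subsets, and \emph{minimal} if no equivalent
theory has smaller cardinality. A finite minimal theory is non-redundant. The
non-redundancy of $\Sigma$ is \emph{witnessed} if
$A\in\Mod(\Sigma\setminus\{A\Rightarrow B\})$ for all $A\Rightarrow B\in\Sigma$.

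The map $M\mapsto S(A,M)^*\otimes B$ is isotone, so by~\eqref{eqn:sat} any
intersection of models of $\Gamma$ is a model of $\Gamma$. Hence there is a
least model $[A]^*_\Gamma$ of $\Gamma$ containing $A$. We say that $\Gamma$ has
\emph{saturated consequents} if $B=[A]^*_\Gamma$ for all
$A\Rightarrow B\in\Gamma$.

\section{Problem setting and results}\label{sec:problem}
The reduction of~\cite{Vy:Comp} is defined as follows. We write
$\Delta\step\Xi$ if $\Xi\neq\Delta$ and, for some distinct formulas
$A\Rightarrow B$ and $C\Rightarrow D$ in $\Delta$,
\begin{align}
  \Xi=(\Delta\setminus\{A\Rightarrow B\})\cup\{A'\Rightarrow B\},
  \quad\text{where}\quad A'=A\cup(S(C,A)^*\otimes D).
  \label{eqn:step}
\end{align}
The reflexive and transitive closure of $\step$ is denoted by $\steps$. A theory
is \emph{irreducible} if no step applies to it.

\begin{theorem}\label{th:main}
  Let $\Gamma$ be a theory, and let $\Sigma$ be an irreducible theory such that
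  $\Gamma\steps\Sigma$. Then:
  \begin{enumerate}
  \item[\itm{1}] $\Sigma\equiv\Gamma$;
  \item[\itm{2}] if\/ $\Gamma$ is non-redundant/minimal, then so is $\Sigma$;
  \item[\itm{3}] $A\in\Mod(\Sigma\setminus\{A\Rightarrow B\})$ for all
    $A\Rightarrow B\in\Sigma$, so if $\Sigma$ is non-redundant, then its
    non-redundancy is witnessed;
  \item[\itm{4}] if\/ $\Gamma$ has saturated consequents, then so has $\Sigma$.
  \end{enumerate}
\end{theorem}

The main theorem of~\cite{Vy:Comp}, numbered Theorem~1 there, consists of
\itm{1}--\itm{3} for finite $\mathbf{L}$ and for a non-redundant/minimal
$\Gamma$ with saturated consequents. In that setting all theories are finite, so
the minimal ones are non-redundant and \itm{3} applies in both cases. For finite
$\mathbf{L}$, an irreducible $\Sigma$ is always reached. Indeed, every step
strictly enlarges an antecedent, and each of the $|\Gamma|$ antecedents can grow
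at most $|Y|\cdot(|L|-1)$ times.

The proof of Theorem~\ref{th:main} also gives the following construction, which
needs no termination argument.

\begin{theorem}\label{th:pass}
  Let $\Gamma$ consist of finitely many distinct formulas
  $A_1\Rightarrow B_1,\ldots,A_n\Rightarrow B_n$. For $i=1,\ldots,n$ in turn, put
  \[
    \Theta_i=\{P_j\Rightarrow B_j;\,j<i\}\cup\{A_j\Rightarrow B_j;\,j>i\}
    \quad\text{and}\quad P_i=[A_i]^*_{\Theta_i}.
  \]
  Then \itm{1}--\itm{4} hold for
  $\Sigma=\{P_1\Rightarrow B_1,\ldots,P_n\Rightarrow B_n\}$.
\end{theorem}

We turn to the application to data. A formal $\mathbf{L}$-context
$\mathbf{I}=\langle X,Y,I\rangle$ consists of a finite non-empty set $X$ of
objects and a map $I\colon X\times Y\to L$, whose rows we denote by
$I_x\in L^Y$. A theory $\Sigma$ is \emph{complete} in $\mathbf{I}$ if
$\|\varphi\|^*_\Sigma=\bigwedge_{x\in X}\|\varphi\|^*_{I_x}$ for every formula
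$\varphi$. A complete non-redundant theory is a \emph{base}. By \itm{1} and
\itm{2}, both constructions turn bases into bases and minimal bases into minimal
bases. Put
\[
  A^\du=\textstyle\bigcap_{x\in X}\bigl(S(A,I_x)^*\rightarrow I_x\bigr).
\]
A set $\mathcal{P}$ of $\mathbf{L}$-sets $P$ with $P\neq P^\du$ is a
\emph{system of pseudo-intents} of $\mathbf{I}$ if, for every $P\in L^Y$ with
$P\neq P^\du$,
\begin{align}
  P\in\mathcal{P}\quad\text{iff}\quad
  P\text{ satisfies }Q\Rightarrow Q^\du
  \text{ for all }Q\in\mathcal{P}\setminus\{P\}.
  \label{eqn:pseudo}
\end{align}
The theory it determines is $\{P\Rightarrow P^\du;\,P\in\mathcal{P}\}$.

\begin{corollary}\label{cor:pseudo}
  If some finite theory is complete in $\mathbf{I}$, which is always the case
  for finite $\mathbf{L}$, then $\mathbf{I}$ has a finite system of
  pseudo-intents which determines a minimal base. For finite $\mathbf{L}$, a
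  system of pseudo-intents, whose base need not be minimal, can be computed from
  any complete theory $\Gamma$ in time polynomial in $|\Gamma|$, $|Y|$,
  and $|L|$.
\end{corollary}

For finite $\mathbf{L}$, this is \cite[Corollary~3]{Vy:Comp} together with the
complexity statement which follows it there.

\section{Proofs and notes}\label{sec:proof}
We need one lemma. It is a special case of \cite[Theorem~3.11]{BeVy}, and its
proof uses the known fact that models are closed under shifts
\cite[Theorem~3.9]{BeVy}. We prove it directly from the definitions.

\begin{lemma}\label{le:test}
  If every model of a theory $\Delta$ which contains $A$ also contains $B$, then
  every model of $\Delta$ satisfies $A\Rightarrow B$.
\end{lemma}
\begin{proof}
  Let $M$ be a model of $\Delta$, and put $c=S(A,M)^*$ and $N=c\rightarrow M$.
  By \eqref{eqn:shift}, \eqref{eqn:K}, and $c^*=c$, each
  $C\Rightarrow D\in\Delta$ gives
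  \[
    S(C,N)^*=(c\rightarrow S(C,M))^*\leq c\rightarrow S(C,M)^*
    \leq c\rightarrow S(D,M)=S(D,N).
  \]
  So $N$ is a model of $\Delta$. By~\eqref{eqn:adj}, it contains $A$, because
  $c\leq S(A,M)$. Hence it contains $B$, which by~\eqref{eqn:adj} means
  $c\leq S(B,M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  A step~\eqref{eqn:step} leads from $\Delta=\Theta\cup\{A\Rightarrow B\}$ to
  $\Xi=\Theta\cup\{A'\Rightarrow B\}$, where $C\Rightarrow D\in\Theta$. If a
  model $M$ of $\Theta$ contains $A$, then
  $S(C,A)^*\otimes D\subseteq S(C,M)^*\otimes D\subseteq M$. Therefore,
  \begin{align}
    A\subseteq A',\text{ and every model of $\Theta$ which contains $A$
    contains $A'$.}
    \label{eqn:key}
  \end{align}

  \itm{1} By weakening, every model of $\Delta$ is a model of $\Xi$. Conversely,
  a model of $\Xi$ which contains $A$ contains $A'$, and hence $B$. By
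  Lemma~\ref{le:test}, every model of $\Xi$ satisfies $A\Rightarrow B$. So each
  step preserves the set of models.

  \itm{2} Following each formula through the steps gives a surjection
  $f\colon\Gamma\to\Sigma$ which only enlarges antecedents. Thus
  $|\Sigma|\leq|\Gamma|$, which settles minimality. If a proper subset $\Sigma'$
  of $\Sigma$ is equivalent to $\Sigma$, then the proper subset
  $f^{-1}(\Sigma')$ of $\Gamma$ is equivalent to $\Gamma$, since weakening and
  \itm{1} give
  \[
    \Mod(\Gamma)\subseteq\Mod(f^{-1}(\Sigma'))\subseteq\Mod(\Sigma')
    =\Mod(\Gamma).
  \]

  \itm{3} Let $A\Rightarrow B$ and $C\Rightarrow D$ be distinct formulas of
  $\Sigma$. If $A'\neq A$, then \eqref{eqn:step} removes $A\Rightarrow B$ from
  $\Sigma$, contrary to irreducibility. So $S(C,A)^*\otimes D\subseteq A$, that
  is, $A$ satisfies $C\Rightarrow D$.

  \itm{4} In each step, $\Delta$ and $\Xi$ have the same models, and
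  by~\eqref{eqn:key} the same ones contain $A$ and $A'$. Hence
  $[A']^*_\Xi=[A]^*_\Delta$, and the least models of the other antecedents do
  not change.
\end{proof}

\begin{remark}
  Part \itm{3} is the argument of \cite[Lemma~7]{Vy:Comp}, and the
  simplification lies in the other parts. In \cite[Lemma~4]{Vy:Comp}, equivalence
  is obtained by estimating $S(A',M)^*$ in an arbitrary model $M$. Here only
  models containing $A$ are considered, and for them monotonicity is enough. The
  passage to arbitrary models is Lemma~\ref{le:test}, which does not involve the
  reduction and is already among the facts quoted in the preliminaries
  of~\cite{Vy:Comp}. In \cite[Lemma~6]{Vy:Comp}, non-redundancy is checked at each
  step by excluding that the new formula coincides with an old one, and then
  treating the unchanged formulas and the changed formula separately. The
  preimage under $f$ covers all steps and all these cases at once. Finally,
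  \itm{4} replaces \cite[Lemma~5]{Vy:Comp} and is not used for
  \itm{1}--\itm{3}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:pass}]
  Round $i$ leads from $\Theta_i\cup\{A_i\Rightarrow B_i\}$ to
  $\Theta_i\cup\{P_i\Rightarrow B_i\}$, and \eqref{eqn:key} holds by the
  definition of $P_i$. The arguments for \itm{1} and \itm{4} used nothing else
  about a step. The argument for \itm{2} applies to the map $f$ which sends
  $A_i\Rightarrow B_i$ to $P_i\Rightarrow B_i$. For \itm{3}, recall that $P_i$ is
  a model of $\Theta_i$. So it satisfies $P_j\Rightarrow B_j$ for $j<i$ and, by
  weakening, also for $j>i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pseudo}]
  We use two standard facts about contexts, see~\cite{BeVy}. The map ${}^\du$ is
  a closure operator with $S(A,M)^*\leq S(A^\du,M^\du)$ for all $A,M\in L^Y$. A
  theory is complete in $\mathbf{I}$ iff its models are exactly the fixed points
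  of ${}^\du$. It follows that $[A]^*_\Gamma=A^\du$ for every complete $\Gamma$.
  It also follows that $\{A\Rightarrow A^\du;\,A\in L^Y\}$ is complete: the fixed
  points satisfy these formulas by the first fact, and any $M$ satisfying
  $M\Rightarrow M^\du$ is a fixed point. This theory is finite if $\mathbf{L}$ is.

  Now let $\Gamma$ be finite and complete. Replace each $A\Rightarrow B$ in it by
  $A\Rightarrow[A]^*_\Gamma$. The new formulas follow from $\Gamma$ by
  Lemma~\ref{le:test}, and they imply the old ones because
  $B\subseteq[A]^*_\Gamma$. Next, delete formulas which follow from the others,
  one at a time, as long as possible. Finally, apply Theorem~\ref{th:pass}. We
  obtain a base $\Sigma$ with saturated consequents, witnessed non-redundancy,
  and $|\Sigma|\leq|\Gamma|$. It is minimal if $\Gamma$ was chosen minimal.

  Let $\mathcal{P}$ be the set of its antecedents, so that
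  $\Sigma=\{P\Rightarrow P^\du;\,P\in\mathcal{P}\}$. As in
  \cite[Theorem~10]{Vy:Sets}, we check~\eqref{eqn:pseudo}. If
  $P\in\mathcal{P}$, then $P\neq P^\du$ by non-redundancy, and $P$ satisfies the
  other formulas by \itm{3}. If $P\notin\mathcal{P}$ and $P\neq P^\du$, then $P$
  is not a model of $\Sigma$. So it fails $Q\Rightarrow Q^\du$ for some
  $Q\in\mathcal{P}$, and necessarily $Q\neq P$.

  For the time bound, Lemma~\ref{le:test} shows that $A\Rightarrow B$ follows
  from a theory $\Theta$ iff $B\subseteq[A]^*_\Theta$. Hence the construction
  needs only polynomially many least models. To compute $[A]^*_\Theta$, start
  with $M=A$ and, while $M$ fails some $C\Rightarrow D\in\Theta$, replace $M$ by
  $M\cup(S(C,M)^*\otimes D)$. Each replacement strictly enlarges $M$ and,
  by~\eqref{eqn:key}, keeps it within $[A]^*_\Theta$. So there are at most
  $|Y|\cdot(|L|-1)$ replacements.
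\end{proof}

We close the section with two examples. We write $\gr{a}{y}$ for an attribute
$y$ present to degree $a$, abbreviate $\gr{1}{y}$ to $y$, and omit attributes of
degree $0$.

\begin{example}
  It matters that the antecedents in Theorem~\ref{th:pass} are closed one after
  another. Take the G\"odel chain $\{0,0.5,1\}$, in which $\otimes=\wedge$, with
  the identity as the hedge, and the theory from \cite[Example~1]{Vy:Comp}:
  \[
    \{\gr{0.5}{p}\}\Rightarrow\{\gr{0.5}{p},\gr{0.5}{q},r\},\qquad
    \{p\}\Rightarrow\{p,q,r\}.
  \]
  Processing the formulas in this order changes only the first antecedent, to
  $\{\gr{0.5}{p},\gr{0.5}{q},\gr{0.5}{r}\}$. The opposite order changes only the
  second one, to $\{p,\gr{0.5}{q},r\}$. Both results are equivalent to the
  input. The construction of~\cite{Vy:Sets}, designed for globalization, makes
  both changes simultaneously. Then $\{\gr{0.5}{p}\}$ becomes a model, and
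  equivalence is lost.
\end{example}

\begin{example}
  Apart from giving isotony of the hedge, \eqref{eqn:K} is used in the proof of
  Theorem~\ref{th:main} only once, in Lemma~\ref{le:test}. This use cannot be
  avoided. Take the \L ukasiewicz chain $\{0,\frac13,\frac23,1\}$, in which
  $a\otimes b=\max(0,a+b-1)$. Let ${}^*$ send $\frac13$ to $0$ and fix the other
  degrees. This map is isotone and satisfies~\eqref{eqn:hedge}, but
  not~\eqref{eqn:K}. The theory
  \[
    \{\gr{\frac23}{p}\}\Rightarrow\{\gr{\frac23}{p},\gr{\frac23}{q},r\},\qquad
    \{p\}\Rightarrow\{p,q,r\}
  \]
  is non-redundant and has saturated consequents. One step enlarges the first
  antecedent to $\{\gr{\frac23}{p},\gr{\frac23}{q},\gr{\frac23}{r}\}$. Both
  antecedents are now included in $M=\{\gr{\frac13}{p}\}$ to degree $\frac13$.
  So $M$ is a model of the new theory and, by weakening, of all theories to which
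  it reduces. However, $M$ includes the original first antecedent to degree
  $\frac23$ and its consequent to degree $0$. Thus \itm{1} fails.
\end{example}

\section{Conclusion}\label{sec:concl}
The theorem on witnessed non-redundancy follows from one property of the
reduction: an antecedent grows, but stays within every model of the other
formulas which contained it. The truth degrees enter only through monotonicity
and the standard test of entailment. For a finite theory, each antecedent can be
enlarged as far as this property allows in a single pass, over any complete
residuated lattice and for any idempotent truth-stressing hedge. In particular,
a context has a finite system of pseudo-intents whenever it has a finite base.

\end{document}
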